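# On Universal Coding of Individual Sequences with an Unknown Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential probability assignment is studied for the case in which each assignment is applied $d$ steps after it is issued, and $d$ is never revealed to the decision maker. For known $d$, Weinberger and Ordentlich showed that sub-sampling attains the minimax pointwise redundancy $R_d(n)$. They also showed that the standard codes, which ignore $d$, exceed $R_d(n)$ by an amount that grows without bound with the length $n$. We show that, on every finite alphabet, the price of not knowing the delay is $(d+1)\ln(d+1)$ nats. One explicit, horizon-free code has redundancy at most $R_d(n)+(d+1)\ln(d+1)+O((d+1)\ln\ln n)$ for all $d$ and $n$ at once. For each fixed $d$, it is minimax to within an additive constant. Conversely, every code with logarithmic redundancy in the absence of delay pays this price, up to a remainder of the same order, at every delay below $n/2$. For binary prediction with Hamming loss, the asymptotic price is instead a constant factor strictly larger than one.

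**Index Terms:** Delayed prediction, universal coding, minimax redundancy, unknown delay, individual sequences.

## 1 Introduction

A basic problem in universal coding is to assign probabilities sequentially to a sequence $x^n=x_1x_2\cdots x_n$ over an alphabet of $\alpha$ symbols, so that the ideal code length approaches $n\hat H(x^n)$, where $\hat H$ is the zero-order empirical entropy. The excess length is the *pointwise redundancy*. Its minimax value, in nats, is $R_0(n)=\frac{\alpha-1}{2}\ln n+O(1)$. It is attained by Shtarkov's code [1] and, up to a constant, by the plug-in code of Krichevsky and Trofimov (KT) [2].

Weinberger and Ordentlich [3] considered the case in which the probability of $x_t$ can depend only on $x^{t-d-1}$, as in a pipelined decoder. Let $\tau=d+1$. They proved that, when $\tau$ divides $n$, it is minimax to split the data into $\tau$ interleaved sub-sequences and code each one separately. Thus $R_d(n)=\tau R_0(n/\tau)$. For all $n\ge\tau$, the same arguments give

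$$R_d(n)=\frac{\alpha-1}{2}\,\tau\ln\frac n\tau+O(\tau). \tag{1}$$

Sub-sampling requires the value of $d$. As pointed out in [3], this value may be unavailable. If the delay arises between the issuing of a prediction and its use, nothing in the observations reveals it. The same stream of predictions may also serve several users with different delays. For this reason, [3] also analyzes the standard schemes when they are applied late. For binary sequences, the KT and Shtarkov codes then have worst-case redundancy asymptotically at least $(2d+1)R_0(n)$, instead of $(d+1)R_0(n)$. For Hamming loss, the best scheme in [3] that ignores $d$ multiplies the regret by $d+1$, instead of $\sqrt{d+1}$. This leaves open whether one strategy can be optimal for every delay and, if not, what knowledge of the delay is worth.

The usual remedy for an unknown parameter is to weight the candidate codes by their past performance, as in twice-universal coding [4]. It does not apply here, since the unknown parameter determines how performance is measured. Moreover, the example behind the factor $2d+1$ looks hard to escape. A universal code must give a very small probability to a symbol it has not seen, so on $0^{n/2}1^{n/2}$ a delay adds about $d\ln n$ nats to its length. To compensate, the code must be much shorter than $n\hat H(x^n)$ on such sequences when there is no delay, while remaining nearly minimax on all others.

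We show that such a code exists, and we determine the price of not knowing $d$. Among codes with logarithmic redundancy at delay zero, the smallest worst-case redundancy at delay $d<n/2$ is

$$R_d(n)+\tau\ln\tau+O(\tau\ln\ln n), \tag{2}$$

and *a single code attains (2) for all $d$ and $n$*. For fixed $d$, its excess over $R_d(n)$ is bounded in $n$. The price $\tau\ln\tau$ depends neither on the horizon nor on the alphabet. It is as if each of the $\tau$ sub-sampled codes had to describe $\tau$ once.

The code is a plug-in rule. Before each prediction, it selects a least favorable distribution on the delays, together with least favorable values for the symbols that each delay would hide. It then predicts with the frequencies of the completed sequence. With suitable penalties, this selection is a *concave* maximization. The penalty needed for concavity accumulates to exactly the main term in (1).

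Most later work on delays concerns late *feedback* [5, 6, 7, 8, 9]. There, the delays may be unknown in advance, but the learner knows which observations are outstanding when it acts. Work on losses with memory [10, 11, 12] covers late *actions*, but tunes its algorithms to a known memory length or known dynamics. We are not aware of an earlier improvement on the bounds of [3] for coding with an unrevealed delay.

Several of our tools have precedents. Guessing the missing observations is the idea of [7]. Predicting through a maximization over future data appears in [13, 14], and entropy terms with unequal scales appear in [15]. We also use proportional betting [16], and the idea of financing risk out of earlier gains (cf. [17]).

Section 2 presents the code and its analysis. Section 3 proves the converse. Section 4 treats bounded loss functions, for which the answer is different. Two auxiliary lemmas are proved in the appendices.

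## 2 A code for all delays

Let $A$ be an alphabet of $\alpha\ge2$ symbols. A *code* is a sequence of distributions $p_t=p(\cdot|x^{t-1})$, $t\ge1$. Any quantity with a time index $t\le0$ takes its value at $t=1$. The redundancy at delay $d$ is

$$R_p^{(d)}(x^n)=\sum_{s=1}^n\ln\frac1{p_{s-d}(x_s)}-n\hat H(x^n),$$

and $R_d(n)=\min_p\max_{x^n}R^{(d)}_p(x^n)$. Throughout, $\tau$ stands for $d+1$, including within sums over $d$. Except in Section 4, the constants in $O(\cdot)$ depend only on $\alpha$.

**Theorem 1** *There is a code $p$, depending only on $A$, such that for all $d\ge0$, all $n\ge\tau$, and all $x^n\in A^n$,*

$$R_p^{(d)}(x^n)\le\frac{\alpha-1}{2}\,\tau\ln\frac n\tau+\tau\ln\tau+O\big(\tau\min\{\ln2\tau,\ \ln\ln3n\}\big).$$

Let $y_t(a)$ be the indicator of $x_t=a$, and define

$$K_t(a)=\tfrac12+\sum_{s<t}y_s(a),\qquad T_t=t-1+\tfrac\alpha2,\qquad\theta_t(a)=K_t(a)/T_t .$$

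Thus, $\theta_t$ is the KT estimate. We will treat each symbol separately, under the loss $\ell(q,y)=q-y\ln q$. This suffices because, if $p$ is obtained by normalizing positive weights $q(a)$, the inequality $\ln z\le z-1$ gives

$$\ln\frac1{p(x_s)}\le\sum_{a}\ell(q(a),y_s(a))-1. \tag{3}$$

The negative Bayes envelope of this loss is the convex function

$$\phi(S,M)=\max_{q>0}\,(S\ln q-Mq)=S\ln(S/M)-S .$$

Its tangent plane at any point with $S/M=q$ is $S\ln q-Mq$.

### 2.1 Plug-in estimates with imputed symbols

Fix a symbol $a$ and omit it from the notation. Let $g_0=0$, and let $g_d=\tau\ln^2(3\tau)$ for $d\ge1$. Delay $d$ is called *active* at time $t$ if $K_t\ge2g_d$. Let $t_d\le\infty$ be the first such time. The active delays are $0,1,\ldots,D(K_t)$, where $D$ is a non-decreasing function satisfying

$$D(K)\le K/2,\qquad D(K)=O\big(K/\ln^2(K+2)\big). \tag{4}$$

We construct estimates $q_t\in(0,1)$ for a modified schedule, in which delay $d$ takes effect only when it becomes active. In this schedule, $y_s$ is predicted by $q_{\sigma_d(s)}$, where

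$$\begin{aligned}
\sigma_d(s)&=s, & \lambda_{d,s}&=1/K_s &&\text{for } s<t_d,\\
\sigma_d(s)&=\max\{s-d,\,t_d\},\quad & \lambda_{d,s}&=\tau/(K_{\sigma_d(s)}-g_d) &&\text{for } s\ge t_d .
\end{aligned}$$

The coefficients $\lambda_{d,s}$ define the penalized losses

$$f_{d,s}(y)=\ell(q_{\sigma_d(s)},y)-\tfrac12\lambda_{d,s}(y-q_{\sigma_d(s)})^2,\qquad y\in[0,1].$$

For $d\ge1$, we also define

$$\psi_d(\pi)=\frac{\tau^2}{g_d}\,\pi\ln\frac{e}{\tau^3\pi},\qquad\psi_d(0)=0 .$$

Notice that $\max\psi_d\le\tau^{-2}$ and $\psi_d(1)\ge-3\tau$.

Suppose that $q_1,\ldots,q_{t-1}$ have been issued and $y^{t-1}$ has been observed. For each active $d$, let $I_{d,t}=\{s\ge t:\sigma_d(s)<t\}$ be the set of positions already predicted but not yet observed. This set is $\{t,\ldots,t+d-1\}$ if $t_d<t$, and is empty if $t_d=t$.

For a distribution $\pi$ on the active delays and values $u_{d,s}\in[0,1]$, $s\in I_{d,t}$, put

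$$S=K_t+\sum_d\pi_d\sum_{s\in I_{d,t}}u_{d,s},\qquad M=T_t+\sum_d\pi_d|I_{d,t}|,$$

$$F_t(\pi,u)=\phi(S,M)+\sum_d\pi_d\Big[\sum_{s<t}f_{d,s}(y_s)+\sum_{s\in I_{d,t}}f_{d,s}(u_{d,s})\Big]+\sum_{d\ge1}\psi_d(\pi_d). \tag{5}$$

This continuous function is determined by the past. *The estimate $q_t$ is the value of $S/M$ at a maximizer of $F_t$.*

Since $0\le S-K_t\le M-T_t\le D(K_t)$ and $K_t<T_t$, we have $q_t\in(0,1)$ and

$$\Big|\ln\frac{q_t}{\theta_t}\Big|\le\frac{D(K_t)}{K_t},\qquad|q_t-\theta_t|\le\frac{D(K_t)}{T_t},\qquad q_t\le\tfrac32\theta_t . \tag{6}$$

If $d$ is active at time $r$ and $r\le s\le r+d$, then $d\le D(K_r)\le K_r/2$. Hence $K_s\le\frac32K_r$, $T_s\le\frac32T_r$, and $|\theta_s-\theta_r|\le d/T_s$. It follows that

$$|q_r-\theta_s|\le3D(K_s)/T_s,\qquad q_r\le3\theta_s . \tag{7}$$

The next lemma is the main step.

**Lemma 1** *For all $d$, all $n$, and every binary sequence $y^n$,*

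$$\sum_{s=1}^nf_{d,s}(y_s)+\phi(K_{n+1},T_{n+1})\le5\tau .$$

*Proof.* Once $q_t$ is chosen, define $F_t^+$ as in (5), with each $I_{d,t}$ replaced by $\{t,\ldots,t+d\}$, including in $S$ and $M$. The added positions are exactly those predicted by $q_t$. We regard $F_t$ and $F_t^+$ as functions of $\pi$ and $z_{d,s}=\pi_du_{d,s}$. They are continuous on the polytope defined by $0\le z_{d,s}\le\pi_d$, and $(S,M)$ is affine in these variables.

We first show that $F_t^+$ is concave. Consider a point with all $\pi_d>0$ and a direction $(\dot\pi,\dot z)$ with $\sum_d\dot\pi_d=0$. Let $\vartheta=S/M\in(0,1)$ and $w_{d,s}=\dot z_{d,s}-u_{d,s}\dot\pi_d$. The second derivative of $F_t^+$ in this direction is

$$\frac{(\dot S-\vartheta\dot M)^2}{S}-Q,\qquad\text{where}\quad Q=\sum_{d,s}\frac{\lambda_{d,s}w_{d,s}^2}{\pi_d}+\sum_{d\ge1}\frac{\tau^2\dot\pi_d^2}{g_d\,\pi_d}. \tag{8}$$

With $U_d=\sum_{s=t}^{t+d}(u_{d,s}-\vartheta)$, we have

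$$\dot S-\vartheta\dot M=\sum_{d,s}w_{d,s}+\sum_{d\ge1}\dot\pi_d(U_d-U_0).$$

The difference $U_d-U_0$ is the sum of $u_{d,t}-u_{0,t}$ and $d$ terms of the form $u_{d,s}-\vartheta$. Thus $|U_d-U_0|\le\tau$, and the Cauchy–Schwarz inequality yields

$$(\dot S-\vartheta\dot M)^2\le Q\sum_d\pi_d\Big[g_d+\sum_{s=t}^{t+d}\frac1{\lambda_{d,s}}\Big].$$

Each of the $\tau$ reciprocals is at most $(K_t-g_d)/\tau$. Therefore every bracket is at most $K_t\le S$, so (8) is non-positive. Concavity extends to the boundary by continuity. The same argument shows that $F_t$ is concave.

Next, we show that

$$\max F_t^+=\max F_t . \tag{9}$$

Let $\tilde F_t$ and $\tilde F_t^+$ result from replacing $\phi$ with its tangent plane $S\ln q_t-Mq_t$. Then $\tilde F_t\le F_t$, with equality at the chosen maximizer.

An added position contributes $-\pi_d\ell(q_t,u_{d,s})$ to the tangent plane, which cancels the first term of $\pi_df_{d,s}(u_{d,s})$. Hence,

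$$\tilde F_t^+=\tilde F_t-\tfrac12\sum_{\text{added }(d,s)}\pi_d\lambda_{d,s}(u_{d,s}-q_t)^2\le\max F_t .$$

Equality holds at the point $v^*$ that extends the chosen maximizer by $u_{d,s}=q_t$ in the added positions. At $v^*$ we still have $S/M=q_t$. Consequently, $F_t^+-\tilde F_t^+$ is a smooth function that vanishes at $v^*$ together with its gradient. For any point $v$ of the polytope, concavity now gives

$$F_t^+(v)-F_t^+(v^*)\le\limsup_{\varepsilon\downarrow0}\frac{\tilde F_t^+(v^*+\varepsilon(v-v^*))-\tilde F_t^+(v^*)}{\varepsilon}\le0,$$

which proves (9).

When $\pi$ is supported on the delays active at time $t$, the function $F_{t+1}$ is the restriction of $F_t^+$ to $u_{d,t}=y_t$ for all $d$. A delay that becomes active at time $t+1$ has the same past penalized losses as delay $0$, and neither has pending positions. Moving its mass to $\pi_0$ therefore lowers $F_{t+1}$ by at most $\max\psi_d\le\tau^{-2}$. Since $F_1=\phi(\frac12,\frac\alpha2)<0$, induction with (9) gives

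$$\max F_{n+1}\le\sum_{\tau\ge2}\tau^{-2}<1 .$$

It remains to evaluate $F_{n+1}$ at a suitable point. If $d$ is not active at time $n+1$, the claim reduces to the one for delay $0$. Otherwise, take $\pi_d=1$ and $u_{d,s}=q_{\sigma_d(s)}$. By convexity,

$$\phi(S,M)\ge\phi(K_{n+1},T_{n+1})-\sum_{s\in I_{d,n+1}}\ell(\theta_{n+1},u_{d,s}).$$

For each of these at most $d$ values $u=u_{d,s}$, we have $f_{d,s}(u)=\ell(u,u)$, and $u\le3\theta_{n+1}$ by (7). Thus,

$$\ell(\theta_{n+1},u)-\ell(u,u)=\theta_{n+1}-u+u\ln(u/\theta_{n+1})\le2 .$$

The left-hand side in the lemma is therefore at most $1+3\tau+2d\le5\tau$. □

Summing the penalties over time and over the alphabet gives the following lemma, proved in Appendix A. Each symbol has its own schedule $\sigma_d$.

**Lemma 2** *For all $d$, all $n\ge\tau$, and all $x^n$,*

$$\sum_a\sum_{s=1}^n\ell\big(q_{\sigma_d(s)}(a),y_s(a)\big)-n\le n\hat H(x^n)+\frac{\alpha-1}{2}\,\tau\ln\frac n\tau+O(\tau).$$

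### 2.2 Protection of rare symbols

The true schedule differs from the modified one while a symbol is still rare. A burst of $\tau$ occurrences can then cost $\tau\ln\tau$, and this could happen for one symbol after another. To pay only once, we bet on bursts. The winnings from the first burst finance a lower bound on the probabilities of all symbols.

For each symbol $a$ and each power of two $k\ge128$, we introduce a *gambler* with initial wealth $1/k$ and parameters

$$\epsilon_k=\frac{8\ln k}{k}\le\frac12,\qquad G_k=\frac{k}{32\ln^2k}.$$

It *wins* at the first time its wealth $W_t$ is at least $G_k$. It *plays* at the times $t$ at which $k<K_t(a)<2k$ and it has not won. At those times it sets

$$\beta_t(a)=\epsilon_kW_t,\qquad W_{t+1}=W_t+\beta_t(a)\big(\tfrac12y_t(a)-q_t(a)\big). \tag{10}$$

At other times its wealth is unchanged. The wealth stays positive, and each bet is at most $1/(4\ln k)$. At most one gambler per symbol plays at a time, and we set $\beta_t(a)=0$ if none does.

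Let

$$\Gamma_t=\frac{1}{2\alpha T_t\ln^2T_t}\sum G_k,$$

where the sum is over all gamblers, for all symbols, that have won by time $t$. If there are none, $\Gamma_t=0$. The code of Theorem 1 is

$$p_t(a)\ \propto\ (1+\beta_t(a))\,(q_t(a)+\Gamma_t). \tag{11}$$

The next lemma, proved in Appendix B, says that betting costs little at any delay, and that a burst produces a win.

**Lemma 3**

*a. For all $d$, all $n\ge\tau$, and all $x^n$,*

$$\sum_a\sum_{s=1}^n\Big[\beta_{s-d}(a)q_{s-d}(a)-y_s(a)\ln(1+\beta_{s-d}(a))+2\Gamma_{s-d}\Big]\le O(\tau).$$

*b. Let $t'$ and $t''$ be the first times at which $K_t(a)$ exceeds $k$ and $2k$, respectively. If $T_{t''}\le\frac{31}{30}T_{t'}$, then the gambler $(a,k)$ wins by time $t''$.*

*Proof of Theorem 1.* Apply (3) to the weights in (11), using $(1+\beta)(q+\Gamma)\le q+\beta q+2\Gamma$. For each symbol, $\sigma_d(1),\ldots,\sigma_d(n)$ include all the values $1,\ldots,n-d$. Hence $\sum_sq_{s-d}\le\sum_sq_{\sigma_d(s)}+d$. Lemmas 2 and 3a then give

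$$R_p^{(d)}(x^n)\le\frac{\alpha-1}2\,\tau\ln\frac n\tau+\sum_{s=1}^nh_s+O(\tau),\qquad h_s=\ln\frac{q_{\sigma_d(s)}}{q_{s-d}+\Gamma_{s-d}}. \tag{12}$$

Here and below, the symbol-dependent quantities in the $s$-th term refer to the symbol $x_s$.

If $s\le\tau$, then $q_{s-d}=1/\alpha$ and $h_s\le\ln\alpha$. If $s\ge t_d+d$, then $h_s\le0$. Call the remaining indices *early*. There are none when $d=0$, so assume $d\ge1$.

An early index satisfies $K_s\le3g_d$. Since $s-d\le\sigma_d(s)\le s$, (4) and (6) imply

$$h_s\le\ln\frac{K_s}{\kappa_s}+O\Big(\frac1{\ln^2(K_{s-d}+2)}\Big),\qquad\kappa_s=\max\{K_{s-d},\ T_{s-d}\Gamma_{s-d}\}. \tag{13}$$

If $s$ is the $j$-th occurrence of its symbol, then $K_s\le j\le4g_d$ and $K_{s-d}\ge j-\tau$. The remainders in (13) therefore sum to $O(\tau+g_d/\ln^2g_d)=O(\tau)$.

For $0<\gamma\le\tau$, let $\chi(j)=\ln\max\{j,\gamma\}$. If $\kappa_s\ge\gamma$, the main term in (13) is at most $\chi(j)-\chi(j-\tau)$. These differences are non-negative and telescope, so

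$$\sum_{s\text{ early},\ \kappa_s\ge\gamma}\ln\frac{K_s}{\kappa_s}\le\alpha\tau\ln\frac{4g_d}{\gamma}. \tag{14}$$

Taking $\gamma=\frac12$ covers all early indices, and proves the theorem with remainder $O(\tau\ln2\tau)$.

For the other remainder, let $L=\ln(n+8\alpha)>2$. If $\tau<128L^{50}$, then $\ln 2\tau=O(\ln L)$ and there is nothing left to prove. Otherwise, let

$$\gamma_0=\tau/L^{50}\ge128,\qquad\gamma=\gamma_0/(64\alpha L^4).$$

Every main term in (13) is at most $\ln(6g_d)=\ln\tau+O(\ln L)$. By (14), the early indices with $\kappa_s\ge\gamma$ contribute $O(\tau\ln L)$. There are $O(\tau/L)$ early indices with $K_s\le\tau/L$ or $T_{s-d}\le\tau/L$, and they contribute $O(\tau)$. Call the other early indices *exposed*. It suffices to show that at most $d$ indices are exposed.

Let $s$ be the first exposed index. Then

$$K_{s-d}<\gamma_0,\qquad K_s>\tau/L,\qquad T_s/T_{s-d}\le1+L<L^2 .$$

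At least $49\log_2L-2\ge47\log_2L$ powers of two $k$ satisfy $\gamma_0\le k\le\tau/(2L)$. For each of them, the count of the symbol $x_s$ passes from $k$ to $2k$ between times $s-d$ and $s$. The corresponding ratios $T_{t''}/T_{t'}$ have product less than $L^2$, whereas $(31/30)^{47\log_2L}>L^2$.

By Lemma 3b, some gambler with $k\ge\gamma_0$ has therefore won by time $s$. Hence $T_t\Gamma_t\ge\gamma$ for $s\le t\le n$, and no index from $s+d$ onward is exposed. The exposed indices contribute at most $\tau\ln\tau+O(\tau\ln L)$ to (12), which completes the proof. □

**Corollary 1** *For every fixed $d$, the code (11) has worst-case redundancy $R_d(n)+O(\tau\ln2\tau)$. Under any i.i.d. source of entropy $H$, its expected length at delay $d$ is at most*

$$nH+\frac{\alpha-1}{2}\ln n+d\ln\alpha+O(1).$$

*Proof.* The first claim follows from (1) and Theorem 1. For an i.i.d. source, the first $d$ symbols cost $\ln\alpha$ each, and $p_t$ has the same expected loss on $x_{t+d}$ as on $x_t$. Apply Theorem 1 with zero delay to $x^{n-d}$, and use $E\hat H\le H$. □

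*Discussion.* In [3], sub-sampling is optimal in the worst case, while the plug-in code keeps the non-delayed coefficient of $\ln n$ on average. Corollary 1 obtains both properties, at every delay, from one code. By linearity, Theorem 1 also bounds the redundancy under every weighted average of delays, the device used in [3] to model uncertainty about $d$, without knowledge of the weights.

Each step requires $\alpha$ concave maximizations in $O(t^2)$ variables. We have not tried to reduce this complexity or the constants.

## 3 A lower bound for each delay

The term $\tau\ln\tau$ is forced by good non-delayed performance on just one sequence. Let $\ln^+z=\max\{0,\ln z\}$.

**Theorem 2** *Let $n\ge2\tau$ and $\rho>0$. Let $p$ be any code, possibly depending on $n$ and $d$, such that $R_p^{(0)}(a^n)\le\rho$ for some constant sequence $a^n$. Then*

$$\max_{x^n}R_p^{(d)}(x^n)\ge\frac{\alpha-1}{2}\,\tau\ln\frac n\tau+\tau\ln^+\frac\tau\rho-O(\tau).$$

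*Proof.* Fix $b\ne a$. Since $\hat H(a^n)=0$ and $1-z\le\ln(1/z)$, the hypothesis implies $\sum_{t\le\tau}p(b|a^{t-1})\le\rho$. Begin $x^n$ with $a^db^\tau$. At delay $d$, the $\tau$ copies of $b$ are coded with $p(\cdot|a^{t-1})$, $t=1,\ldots,\tau$. By Jensen's inequality, they cost at least $\tau\ln^+(\tau/\rho)$.

We continue with the block construction of [3]. Append $m=\lfloor(n-2\tau+1)/\tau\rfloor$ constant blocks of length $\tau$, with symbols $c_1,\ldots,c_m$, and fill the remaining positions arbitrarily.

The $\tau$ distributions applied within a block depend only on the symbols preceding it. Their averages therefore define a sequential probability assignment $P$ on $A^m$. By Jensen's inequality, the blocks cost at least $\tau\ln(1/P(c^m))$.

Let $\mathcal T$ be the set of $c^m$ in which every symbol has frequency at least $1/(2\alpha)$. For $m\ge m_0(\alpha)$, this set contains $\Omega(m^{\alpha-1})$ types. By Stirling's formula, each type contributes $\Omega(m^{-(\alpha-1)/2})$ to $\sum_{c^m\in\mathcal T}e^{-m\hat H(c^m)}$. Since $P(\mathcal T)\le1$, some $c^m\in\mathcal T$ satisfies

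$$\ln\frac1{P(c^m)}\ge m\hat H(c^m)+\frac{\alpha-1}{2}\ln m-O(1).$$

Coding $x^n$ with the empirical distribution of this $c^m$ shows that

$$n\hat H(x^n)\le\tau m\hat H(c^m)+3\tau\ln(2\alpha).$$

Since $m\ge n/(4\tau)$, the theorem follows for $m\ge m_0$. If $m<m_0$, then $n=O(\tau)$ and the cost of the prefix alone proves the bound. □

*Discussion.* If $\rho$ is at most a fixed power of $\ln n$, Theorems 1 and 2 give (2). Within this class of codes there is thus no trade-off between delays, up to the remainder term: one code is best for all of them.

Knowledge of the delay has no first-order value when $\tau=n^{o(1)}$. When $\tau\sim n^\nu$ with $0<\nu<1$, its absence multiplies the redundancy asymptotically by exactly

$$1+\frac{2\nu}{(\alpha-1)(1-\nu)}.$$

We do not determine the second-order term in (2).

## 4 Bounded loss functions

We now consider $N\ge2$ actions with loss vectors $v_t\in[0,1]^N$, and a known horizon $n$. A strategy issues distributions $b_t$ on the actions, based on $v^{t-1}$. Its regret at delay $d$ is

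$$\sum_{t=1}^n\langle b_{t-d},v_t\rangle-\min_i\sum_{t=1}^nv_t(i).$$

For known $d$, sub-sampling gives $O(\sqrt{\tau n\ln N})$. For binary prediction with Hamming loss, the minimax regret is asymptotic to $\sqrt{\tau n/(2\pi)}$ [3, Theorem 1]. When $d$ is unknown, the order is preserved but, unlike in Section 2, the leading constant is not.

**Theorem 3**

*a. There is an absolute constant $C$ such that, for all $N$ and $n$, one strategy has regret at most $C\sqrt{\tau n\ln N}$ for every $d\le\sqrt{n/\ln N}$.*

*b. Suppose that a sequence of binary predictors, one for each horizon, has worst-case Hamming regret at most $(c+o(1))\sqrt{\tau n/(2\pi)}$ for every fixed $d$. Then $c\ge\sqrt{9/8}$.*

*Proof.* We use the standard properties of exponential weighting with rate $\eta$, prior $\mu$, and losses or gains in $[0,1]$ (see [18, Chapter 2]). At any time up to $n$, its regret relative to expert $i$ is at most $\eta^{-1}\ln(1/\mu_i)+\eta n/8$. In one step, each probability changes by a factor in $[e^{-\eta},e^\eta]$, so the distribution moves by at most $2\eta$ in $\ell_1$.

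For part a, let $\Delta=\sqrt{n/\ln N}$. If $\Delta<4$, the trivial bound $n$ suffices, so assume $\Delta\ge4$. The strategy runs in phases with parameters $m=1,4,16,\ldots$. We will see that $m<4\Delta$ in every phase.

Within a phase, reset time and all histories, and put

$$\eta=\frac1{\Delta\sqrt m},\qquad U=\sqrt{mn\ln N}=\eta mn=\frac{\ln N}{\eta}.$$

Consider the lags $jm$, for $1\le j\le\max\{1,\Delta/m\}$. They satisfy $\eta jm\le1$.

Let $w_t$ be exponential weighting on the actions, with uniform prior. Let $\pi_t$ be exponential weighting on the indices $j$, with prior proportional to $1/(j(j+1))$ and *gains* $\langle b_{t-jm},v_t\rangle$. Both use rate $\eta$. With $b_t$ uniform for $t\le0$, issue

$$b_t=\tfrac43w_t-\tfrac13\sum_j\pi_t(j)\,b_{t-jm}. \tag{15}$$

Since $w_{t-jm}\le e\,w_t$ coordinatewise and $e<3$, induction gives $0\le b_t\le\frac43w_t$. The coordinates sum to one, so $b_t$ is a distribution. A second induction gives

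$$\|b_t-b_{t-1}\|_1\le\tfrac83\eta+\tfrac23\eta+\tfrac53\eta=5\eta .$$

Let $r_d$ be the regret at delay $d$ accumulated so far in the phase, computed with the reset history. Then $|r_d-r_{d'}|\le5U|d-d'|/m$. By (15) and the two regret bounds,

$$3r_0+r_{jm}\le\tfrac92U+\eta^{-1}\ln(j(j+1))+\tfrac18U .$$

Every $d\le\Delta$ is within $m$ of a lag $jm$ with $j\le1+d/m$. Hence, for an absolute constant $C_0\ge3$,

$$3r_{d'}+r_d\le C_0U\ln(3+d/m)\qquad\text{for all }d'\le m,\ d\le\Delta. \tag{16}$$

In particular, $r_d\le C_0U/2$ whenever $d\le\min\{m,\Delta\}$.

End the phase as soon as $r_d\ge10C_0U\ln(3+d/m)$ for some $d\le\Delta$. At that moment, (16) gives $r_{d'}\le-3C_0U$ for all $d'\le m$. A phase with $m\ge\Delta$ never ends, which justifies $m<4\Delta$.

Now fix $d\le\Delta$. The total regret is at most the sum over phases of $r_d+d$, where the additional $d\le\frac32U$ accounts for the reset.

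A phase with $m<d$ contributes $O(U\ln(3+d/m))$. These terms sum to $O(\sqrt{dn\ln N})$.

A phase with $m\ge d$ contributes at most $C_0U$. If it is completed, it contributes at most $-2C_0U$, which cancels any positive contribution of the next phase, since $U$ doubles. Together, these phases therefore contribute at most the value of $C_0U$ in the first of them. That phase has $m\le4\tau$, and part a follows.

For part b, write $x_t\in\{-1,1\}$, and let $b_t\in[-1,1]$ be the mean of the prediction. The regret at delay $d$ is

$$\tfrac12\Big(\Big|\sum_tx_t\Big|-\sum_tb_{t-d}x_t\Big).$$

Fix $d\ge1$. Form the first $\lfloor n/6\rfloor$ symbols from constant blocks of length $d$, whose signs follow a stationary symmetric Markov chain with correlation $-\frac12$. Within this part,

$$E[x_t+2x_{t+d}\mid x^{t-1}]=0. \tag{17}$$

Independently, draw a delay $\delta$ equal to $0$ with probability $\frac13$ and to $d$ with probability $\frac23$. Form the remaining symbols from constant blocks of length $\delta+1$ with independent fair signs.

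In the first part, $E[b_tx_{t+\delta}]=0$ by (17). In the second part the same holds because, given $\delta$, the symbol $x_{t+\delta}$ is independent of $x^{t-1}$. Only $O(d)$ boundary terms remain, so the expected regret is $\frac12E|\sum_tx_t|+O(d)$.

Given $\delta$, the sum $n^{-1/2}\sum_tx_t$ is asymptotically normal, with variance

$$\frac16\cdot\frac d3+\frac56(\delta+1).$$

The lower limit of the expected regret, divided by $\sqrt{n/(2\pi)}$, is therefore at least

$$\tfrac13\sqrt{d/18}+\tfrac23\sqrt{16d/18}=\sqrt{d/2}.$$

By hypothesis, it is at most $c(\frac13+\frac23\sqrt{d+1})$. Letting $d\to\infty$ gives $c\ge\sqrt{9/8}$. □

We do not determine the best constant in Theorem 3, and part a makes no claim for delays above $\sqrt{n/\ln N}$.

## A Appendix: Proof of Lemma 2

For each symbol, let $V(a)=\frac12\sum_{s\le n}\lambda_{d,s}(y_s-q_{\sigma_d(s)})^2$. By Lemma 1, the double sum in Lemma 2 is at most

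$$\sum_a\big[V(a)-\phi(K_{n+1}(a),T_{n+1})\big]+5\alpha\tau .$$

From the definition of $\phi$,

$$-\sum_a\phi(K_{n+1}(a),T_{n+1})\le n+n\hat H(x^n)+\frac12\sum_a\ln\frac{T_{n+1}}{K_{n+1}(a)}+O(1). \tag{A.1}$$

To bound $V(a)$, define

$$e_s(a)=\frac{(y_s-\theta_s)^2}{K_s}=\frac{y_s}{K_s}-\frac{2y_s}{T_s}+\frac{K_s}{T_s^2}. \tag{A.2}$$

Apply (7) with $r=\sigma_d(s)$, using delay $0$ when $s<t_d$. Since $|(y-q)^2-(y-\theta)^2|\le|q-\theta|(2y+q+\theta)$, we obtain

$$\frac{(y_s-q_{\sigma_d(s)})^2}{K_s}\le e_s(a)+6y_s\frac{D(K_s)}{K_s^2}+12\frac{D(T_s)}{T_s^2}.$$

By (4), the last two terms sum over $s$ to $O(1)$.

For $s<t_d$, we have $\lambda_{d,s}K_s=1$. For $s\ge t_d$, we have $K_s-K_{\sigma_d(s)}\le g_d$ and $K_{\sigma_d(s)}-g_d\ge K_s/3$, so

$$\lambda_{d,s}K_s\le\tau(1+6g_d/K_s)\le4\tau .$$

Moreover, $e_s(a)/K_s\le y_s/K_s^2+1/T_s^2$, and $T_s\ge K_s\ge2g_d$ for $s\ge t_d$. Hence $g_d\sum_{s\ge t_d}e_s(a)/K_s=O(1)$. Finally, for $d\ge1$, the condition $s\ge t_d$ implies $K_s\ge\tau$. These estimates give

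$$V(a)\le\frac12\sum_{s\le n}e_s(a)+\frac d2\sum_{s\le n:\ K_s(a)\ge\tau}e_s(a)+O(\tau). \tag{A.3}$$

By (A.2), $\sum_ae_s(a)=1/K_s(x_s)-1/T_s$. Consequently,

$$\sum_a\sum_{s\le n}e_s(a)\le\sum_a\ln K_{n+1}(a)-\ln T_{n+1}+O(1). \tag{A.4}$$

Only times with $T_s\ge\tau$ enter the second sum in (A.3). At those times, (A.2) implies

$$\sum_{a:\ K_s(a)\ge\tau}e_s(a)\le\frac{\mathbf 1\{K_s(x_s)\ge\tau\}}{K_s(x_s)}-\frac1{T_s}+\frac{2\cdot\mathbf 1\{K_s(x_s)<\tau\}}{\tau}.$$

The three terms sum to at most $\alpha\ln(n/\tau)+O(1)$, $-\ln(n/\tau)+O(1)$, and $2\alpha$, respectively.

Combining this with (A.1), (A.3), and (A.4), the left-hand side of Lemma 2 is at most

$$n\hat H(x^n)+\frac{\alpha-1}{2}\Big(\ln n+d\ln\frac n\tau\Big)+O(\tau).$$

The lemma follows, since $\ln n\le\ln(n/\tau)+\tau$. □

## B Appendix: Proof of Lemma 3

The sum in part a splits into contributions of individual gamblers. Fix one, and let $\beta_t$ denote its bet, which is zero when it does not play.

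Its contribution through the terms $2\Gamma_{s-d}$ is zero unless it has won by time $n-d$. If it has won, that contribution is at most

$$G_k\sum_{t:\,T_t>128}\frac1{T_t\ln^2T_t}\le G_k .$$

In either case it is at most $W_{n-d+1}$. By (10),

$$\sum_{t\le n-d}\beta_tq_t=\frac1k-W_{n-d+1}+\frac12\sum_{t\le n-d}\beta_ty_t .$$

The total contribution of the gambler is therefore at most

$$\frac1k+\sum_{s\le n}y_s\Big[\frac{\beta_s}2-\ln(1+\beta_{s-d})\Big]. \tag{B.1}$$

Suppose first that $\epsilon_kd\le1$. If the gambler plays at both $s-d$ and $s$, then $\beta_s\le e^{\epsilon_kd/2}\beta_{s-d}$. Since $\beta_{s-d}\le\frac14$,

$$\ln(1+\beta_{s-d})\ge\tfrac78e^{-1/2}\beta_s\ge\tfrac12\beta_s .$$

Thus only its first $d$ playing times can give positive terms in (B.1). These sum to at most $d\epsilon_ke^{1/2}/(2k)\le1/k$, so (B.1) is at most $2/k$.

Suppose now that $\epsilon_kd>1$. The gambler sees at most $k$ occurrences of its symbol while playing, and each bet is at most $1/(4\ln k)$. Hence (B.1) is at most $1/k+1/\epsilon_k$. The numbers $1/\epsilon_k$ grow geometrically as $k$ doubles, so those below $d$ sum to $O(d)$. Summing over all gamblers proves part a.

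For part b, (6) gives $q_t\le3k/T_{t'}$ for $t'\le t<t''$. Over this interval, $\sum_tq_t\le k/10$ and $\sum_ty_t=k$. If the gambler has not won before $t''$, then at each step

$$W_{t+1}/W_t\ge(1+\epsilon_ky_t/2)(1-\epsilon_kq_t).$$

Since $\epsilon_k\le\frac12$, it follows that

$$\ln\frac{W_{t''}}{W_{t'}}\ge\epsilon_k\sum_{t'\le t<t''}(0.4\,y_t-1.5\,q_t)\ge\frac{\epsilon_kk}{4}=2\ln k .$$

Therefore $W_{t''}\ge k\ge G_k$, and the gambler wins at time $t''$. □
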